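# Quantum matrix scaling and matrix balancing with entrywise error in almost-optimal time

Claude

*Autonomous unpublished manuscript*

**Abstract.** Van Apeldoorn, Gribling, Li, Nieuwboer, Walter and de Wolf gave quantum algorithms that scale or balance an $n\times n$ matrix with $m$ non-zero entries in time $\widetilde O(\sqrt{mn}/\varepsilon^4)$, where $\varepsilon$ is the $\ell_1$-error of the marginals. We reduce the time to $\widetilde O(\sqrt{mn/\varepsilon})+\sqrt{mn}\,n^{o(1)}$, with no positivity or conditioning assumption.

We also strengthen the guarantee. Our rescaled matrix becomes *exactly* scaled, or balanced, after each entry is changed by a factor $1\pm\varepsilon$ and an inverse-polynomial additive amount. In the scaling problem, it is therefore $O(\varepsilon)$-close in $\ell_1$-norm to the limit of Sinkhorn's algorithm, and every individual marginal has small relative error. For this guarantee and $\varepsilon\ge n/m$, the running time is optimal in $m$, $n$ and $\varepsilon$ up to a factor $n^{o(1)}$.

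## 1 Introduction

### 1.1 Matrix scaling and matrix balancing

Let $A$ be a non-negative $n\times n$ matrix. *Matrix scaling* asks for $x,y\in\mathbb R^n$ such that $P=(A_{ij}e^{x_i+y_j})$ has prescribed row sums $r$ and column sums $c$, where $\|r\|_1=\|c\|_1=1$. *Matrix balancing* asks for $x$ such that the row sums of $P=(A_{ij}e^{x_i-x_j})$ equal its column sums. These problems arise in preconditioning, statistics and entropic optimal transport.

The usual measure of error is the $\ell_1$-error of the marginals. Often, however, the object of interest is the exactly scaled matrix itself. If $A$ is asymptotically scalable, this is the *Sinkhorn limit* $A^*$, which minimizes the relative entropy $D(B\Vert A)$ over all non-negative $B$ with marginals $(r,c)$ [Csi75].

Accurate marginals say little about $A^*$. Let $A$ have entries $1/(2n)$ on its diagonal and superdiagonal, and take uniform targets. The marginals of $A$ already have $\ell_1$-error $1/(2n)$. Yet $A^*=I/n$, so $\|A-A^*\|_1$ is almost $1$.

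### 1.2 Known algorithms

Classically, $\Omega(m)$ queries are necessary. Box-constrained Newton methods [ALOW17, CMTV17] run in time $\widetilde O(mR_\infty)$, where $R_\infty$ bounds the $\ell_\infty$-norm of good scaling vectors and can be of order $n$. Convex flow algorithms take time $m^{1+o(1)}$ on all inputs [CKL+22].

The first quantum algorithms are due to van Apeldoorn et al. [AGL+21]. Their main theorem reaches relative entropy $\varepsilon$ in the marginals in time $\widetilde O(\sqrt{mn}/\varepsilon^2)$, and they show that $\Omega(\sqrt{mn})$ queries are needed for constant error. Gribling and Nieuwboer [GN22] gave a quantum box-constrained Newton method and ruled out significant speed-ups at high precision. The summing algorithm of [AGN24] improves both upper bounds. Recent work on transport problems [ASA+26, LN26] builds on these algorithms. Table 1 lists the bounds.

| Input | Quantum time | Error $\varepsilon$ measured in | Reference |
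|---|---|---|---|
| General | $\widetilde O(\sqrt{mn}/\varepsilon^4)$ | marginals, $\ell_1$ | [AGL+21] |
| General | $\widetilde O(\sqrt{mn}/\varepsilon^3)$ | marginals, $\ell_1$ | [AGL+21] with [AGN24] |
| General | $\widetilde O(R_\infty^2\sqrt{mn}/\varepsilon^2)$ | marginals, $\ell_1$ | [GN22] |
| Entrywise positive | $\widetilde O(n^{1.5}/\varepsilon)$ | marginals, $\ell_1$ | [GN22, AGN24] |
| **General** | $\widetilde O(\sqrt{mn/\varepsilon})+\sqrt{mn}\,n^{o(1)}$ | **every entry, as in (1.1)** | **Theorem 1.1** |

*Table 1: Quantum algorithms for matrix scaling.*

### 1.3 Main contribution: scaling and balancing with entrywise error

We use the input model and computational model of [AGL+21], recalled in Section 2.

**Theorem 1.1.** *Let $A\in[0,1]^{n\times n}$ have $\|A\|_1\le1$ and $m\ge n$ potentially non-zero entries, and let $\varepsilon,\delta\in[n^{-O(1)},1]$. For scaling, assume that $A$ is asymptotically scalable to $(r,c)$. There is a quantum algorithm that, with probability at least $2/3$, outputs scaling (respectively, balancing) vectors of $\ell_\infty$-norm $\widetilde O(n)$ whose rescaled matrix $P$ has the following property. Some non-negative matrix $B$, supported within the support of $A$, has marginals exactly $(r,c)$ (respectively, is exactly balanced) and satisfies*
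$$|B_{ij}-P_{ij}|\le\varepsilon P_{ij}+\delta\qquad\text{for all }i,j.\tag{1.1}$$
*The algorithm runs in time $\widetilde O(\sqrt{mn/\varepsilon})+\sqrt{mn}\,n^{o(1)}$. A polynomial-time variant makes $\widetilde O(\sqrt{mn/\varepsilon})$ queries to $A$.*

**Corollary 1.2.** *Each of the following can be achieved within the same bounds.*

1. *A scaling with $D(A^*\Vert P)\le\varepsilon^2$, and hence $\|A^*-P\|_1=O(\varepsilon)$.*
2. *A scaling in which every row sum and column sum is within a factor $1\pm\varepsilon$ of its target, provided the targets are at least $n^{-O(1)}$.*
3. *An $\varepsilon$-$\ell_1$-balancing, provided $A$ is asymptotically balanceable and its non-zero entries are at least $n^{-O(1)}$.*

Taking marginals cannot increase relative entropy. So part 1 replaces the $\widetilde O(\sqrt{mn}/\varepsilon^2)$ of [AGL+21, Theorem 3.1] by $\widetilde O(\sqrt{mn}/\varepsilon^{1/4})+\sqrt{mn}\,n^{o(1)}$, while controlling the whole matrix. A standard counting reduction shows that part 2 needs $\Omega(\min\{m,\sqrt{mn/\varepsilon}\})$ queries.

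The factor $n^{o(1)}$ comes from one classical data structure. The first term absorbs it once $\varepsilon\le n^{-\Omega(1)}$. If one only wants constant $\ell_1$-error in the marginals, the time bound of [AGL+21] remains better by this factor.

### 1.4 Overview of the method

The algorithm performs polylogarithmically many iterations. Each one minimizes a sparse model of the usual convex potential over a trust region. There are three ingredients.

**A one-sided trust region.** Box-constrained methods limit the change in every coordinate, which is why they depend on $R_\infty$. We limit only the *growth* of each entry. We measure progress by a penalized potential gap in the spirit of Ekeland's variational principle [Eke74]. The penalty absorbs estimation errors and eventually becomes the relative error in (1.1).

**A sparse model that is valid for long steps.** We split the matrix into expanders and sparsify each to low accuracy. We then correct the degrees to relative accuracy roughly $\varepsilon$, which is the only step whose cost is polynomial in $1/\varepsilon$. The value of preserving degrees is known from classical sparsification [CGP+18, AKM+20].

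**A solver for the trust region.** The region has $m$ constraints, too many to read. We move along cuts supplied by a dynamic tree cut sparsifier, as in [BCK+24]; see [Li26] for a related reweighting approach to directed cuts. We activate constraints by random sampling in the spirit of Clarkson [Cla95]. Cutting planes were used for the quantum query complexity of matching in [BBE+22]. The new point is to record the motion in a few ordered partitions. This record is short enough for a union bound to limit the number of activated constraints, and it tells Grover search where to look for them.

**Organization.** Section 2 fixes the model and states the results we import. Section 3 proves Theorem 1.1 from two subroutines, which are implemented in Sections 4 and 5. Section 6 contains the lower bound.

## 2 Preliminaries

### 2.1 Notation and conventions

We write $t_+=\max\{t,0\}$ and $D(B\Vert P)=\sum_e\big(P_e-B_e+B_e\ln(B_e/P_e)\big)$. The $\ell_1$-norm of a matrix is entrywise. The notation $\widetilde O$ hides factors $\operatorname{polylog}n$, and $n$ is assumed large. A positive number is *polynomially bounded* if it lies in $[n^{-O(1)},n^{O(1)}]$. Randomized subroutines succeed *with high probability*, meaning $1-n^{-C}$ for a constant $C$ of our choice.

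For an arc $e=(u,v)$ of a directed graph, put $\nabla_ex=x_u-x_v$. For arc weights $B$, let $B^{\rm out}(S)$ and $B^{\rm in}(S)$ be the total weights leaving and entering a vertex set $S$. A *$b$-flow* is a vector $B\ge0$ with $B^{\rm out}(v)-B^{\rm in}(v)=b_v$ for all $v$. It satisfies $\langle b,x\rangle=\sum_eB_e\nabla_ex$.

An undirected graph is a symmetric non-negative matrix $H$. It has degree matrix $D_H$, Laplacian $L_H=D_H-H$ and energy $\mathcal E_H(y)=y^TL_Hy$. A *$\zeta$-sparsifier* of $H$ is a reweighted subgraph $W$ with $(1-\zeta)L_H\preceq L_W\preceq(1+\zeta)L_H$. Its degrees are within a factor $1\pm\zeta$ of those of $H$. Since $L_H\preceq2D_H$, it follows that
$$-3\zeta D_H\preceq W-H\preceq3\zeta D_H.\tag{2.1}$$

### 2.2 Matrix scaling and balancing as one problem

View the support of $A$ as the arc set $E$ of a directed graph on a vertex set $V$.

- For scaling, $V$ consists of the rows and the columns, arcs go from rows to columns, and $b=(r,-c)$. The column scaling vector is negated.
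- For balancing, $V=[n]$ and $b=0$. Diagonal entries play no role and are dropped.

In both cases the rescaled matrix is $P_e(x)=A_e\exp(\nabla_ex)$, and we want it to be close to a $b$-flow. There is a $b$-flow $B^0$ with $\|B^0\|_1\le1$. For scaling this is [AGL+21, Proposition A.1], and for balancing we take $B^0=0$.

### 2.3 Input and computational model

We have quantum query access to the entries of $A$ and to the lists of potentially non-zero positions in each row and column. Input numbers have $\operatorname{polylog}n$ bits. Thus the non-zero entries are at least some known $\mu$ with $\ln(1/\mu)=\widetilde O(1)$. The algorithm may use classically writable, quantum-readable memory (QCRAM). Time counts queries, gates and classical steps.

Arithmetic uses $\operatorname{polylog}n$ bits. Weights $P_e(x)$ are evaluated through their logarithms by a fixed circuit, and the subroutines treat the computed values as exact. Rounding these values and the coefficients of our objective functions perturbs the objectives by an arbitrarily small inverse polynomial. The additive error terms below absorb this.

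### 2.4 Known tools

**Fact 2.1** ([AGN24]). *In a list of length $\ell$, all $j$ marked entries can be found in time $\widetilde O(\sqrt{\ell(j+1)})$. A sum of $\ell$ non-negative numbers can be estimated to relative error $\xi$ in time $\widetilde O(\sqrt{\ell/\xi})$.*

By Cauchy–Schwarz, estimating all weighted degrees of a graph to relative error $\xi$ takes time $\widetilde O(\sqrt{mn/\xi})$.

**Fact 2.2** ([AW22]). *Given adjacency-list access to a weighted graph, a $\zeta$-sparsifier with $\widetilde O(n/\zeta^2)$ edges can be found in time $\widetilde O(\sqrt{mn}/\zeta)$. Moreover, an algorithm's quantum access to a uniformly random string of polynomial length can be simulated, using QCRAM, with polylogarithmic overhead in time.*

**Fact 2.3** ([SW19, Theorems 1.2 and 4.1]). *Let $W$ be an explicit graph with polynomially bounded weights. In near-linear time one can partition its vertices into clusters so that at most $1/20$ of the weight runs between clusters, and each cluster has conductance at least $\phi=1/\operatorname{polylog}n$. Volumes here are measured by the degrees in $W$.*

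**Fact 2.4** ([BCK+24, Theorem 1.5 and Section 4]). *Let $G$ be a connected graph on $N$ vertices with polynomially bounded capacities, undergoing edge updates. A deterministic algorithm maintains a capacitated tree $\mathcal T$ on a superset of the vertices such that*
$$\operatorname{mincut}_G(X,Y)\le\operatorname{mincut}_{\mathcal T}(X,Y)\le q\cdot\operatorname{mincut}_G(X,Y)$$
*for all disjoint vertex sets $X,Y$ of $G$, where $q=N^{o(1)}$. The amortized time per initial edge and per update is $N^{o(1)}$.*

The cited theorem allows nearly linearly many updates. Periodic rebuilding gives the form above.

**Fact 2.5** ([Hof60]). *Let $\sum_vb_v=0$ and $0\le\underline B\le\overline B$. There is a $b$-flow between $\underline B$ and $\overline B$ if and only if $b(S)\le\overline B^{\rm out}(S)-\underline B^{\rm in}(S)$ for every $S$.*

## 3 A one-sided trust-region algorithm

We describe the algorithm in terms of two subroutines. For $\eta\in[0,1/2]$, define the convex increasing function
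$$\varphi_\eta(t)=e^t-1+\eta|e^t-1|=(1-\eta)(e^t-1)+2\eta(e^t-1)_+.$$
For arc weights $P$ and $p\in\{1,2\}$, put $Q_p(\Delta)=\sum_eP_e\min\{1,|\nabla_e\Delta|\}^p$. A *hinge function* is a function $h(\Delta)=h_0+\sum_ih_i\,(\nabla_{e_i}\Delta-t_i)_+$ in which the multipliers $h_i$ of the hinges are non-negative, and all coefficients have at most polynomial magnitude.

**Proposition 3.1** (SparseModel). *Let $P$ be weights on $E$ that are zero or polynomially bounded and can be evaluated in time $\widetilde O(1)$. Let $\gamma,\xi,\omega\in(0,1)$, with $1/\gamma=\widetilde O(1)$ and $\xi,\omega$ polynomially bounded. In time $\widetilde O(\sqrt{mn/\xi})$ one can find a hinge function $h$ with $\widetilde O(n)$ terms such that*
$$\Big|h(\Delta)-\sum_eP_e\varphi_\eta(\nabla_e\Delta)\Big|\le\gamma Q_2(\Delta)+(\xi+\gamma\eta)Q_1(\Delta)+\omega$$
*for every $\Delta$ with $\nabla_e\Delta\le1$ on the support of $P$.*

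**Proposition 3.2** (DifferenceLP). *Consider a directed graph with $N$ vertices, given by quantum access to incidence lists of total length $M$, which may contain blanks. Suppose that a root $o$ has arcs to and from every other vertex. Let $N\le M$ and $M,U\le N^{O(1)}$. Let $s_e\in[1,U]$ be accessible by queries, and let $b$ be explicit with $\sum_vb_v=0$ and $\|b\|_1\le U$. Then a feasible point within $1/U$ of*
$$\operatorname{OPT}(s)=\max\{\langle b,z\rangle:\nabla_ez\le s_e\text{ for all }e\}$$
*can be found in time $\sqrt{MN}\,N^{o(1)}$. It can also be found with $\widetilde O(\sqrt{MN})$ queries in polynomial time.*

The parameters of the algorithm are
$$g_0=1+\ln\tfrac1\mu,\quad\Gamma=6g_0,\quad\omega=\Big(\frac{\varepsilon\delta}{4n}\Big)^2,\quad L=\ln\frac{2\Gamma m}{\omega},\quad R=|V|\ln\frac{\Gamma}{\mu\omega}.$$
Let $g_t=(1-\frac1{2L})^tg_0$, and let $T$ be the least integer with $g_T\le\sqrt\omega$. Finally, put
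$$\theta=\frac{\varepsilon}{4T},\qquad\tau=\frac1{100L},\qquad\gamma=\frac{\tau}{100T},\qquad\xi=\frac{\tau\theta}{10}.$$
Thus $L$, $T$, $1/\gamma$ and $\varepsilon/\xi$ are $\widetilde O(1)$, and $R=\widetilde O(n)$.

> **Algorithm 1.** Set $x^{(0)}=0$. For $t=0,\dots,T-1$, with $x=x^{(t)}$ and $\eta=(t+1)\theta$:
>
> 1. Run SparseModel on $P(x)$, with weights below $\omega/m$ replaced by zero, to obtain $h$.
> 2. Let $\Omega$ be the set of $\Delta$ that satisfy $\|x+\Delta\|_\infty\le R+t+1$ and
> $$\nabla_e\Delta\le s_e:=1+\Big(\ln\frac{\omega}{mP_e(x)}\Big)_+\quad\text{for all }e\in E.$$
> 3. Use DifferenceLP to find $\Delta\in\Omega$ that minimizes $h(\Delta)-\langle b,\Delta\rangle$ up to additive error $\omega$. Set $x^{(t+1)}=x+\Delta$.
>
> Return $x^{(T)}$.

### 3.1 Potential argument

Let $f(x)=\|P(x)\|_1-\langle b,x\rangle$ and $d(x,z)=\|P(x)-P(z)\|_1$. Our measure of progress is the *penalized gap*
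$$G_\eta(x)=\sup_z\big[f(x)-f(z)-\eta\,d(x,z)\big].$$
It is non-negative and non-increasing in $\eta$. We first show that it certifies (1.1).

**Lemma 3.3.** *Let $\eta=\varepsilon/4$. If $G_\eta(x)\le\eta\delta$, then some $b$-flow $B$ satisfies (1.1) with $P=P(x)$.*

*Proof.* Take $z=x+\eta\mathbf 1_S$ in the definition of $G_\eta$. This gives
$$\eta\,b(S)\le(1+\eta)(e^\eta-1)P^{\rm out}(S)-(1-\eta)(1-e^{-\eta})P^{\rm in}(S)+\eta\delta.$$
Hence $b(S)\le(1+\varepsilon)P^{\rm out}(S)-(1-\varepsilon)P^{\rm in}(S)+\delta$.

Apply Fact 2.5 with $\overline B_e=(1+\varepsilon)P_e+\delta$ and $\underline B_e=((1-\varepsilon)P_e-\delta)_+$. Its condition follows from the last inequality if some arc leaves $S$, or if some arc entering $S$ has $\underline B_e>0$. Otherwise the condition reads $b(S)\le0$, which holds because $b(S)=-(B^0)^{\rm in}(S)$. ∎

**Lemma 3.4.** *We have $G_0(0)\le g_0$. If $f(z)\le2g_0$, then $\|P(z)\|_1\le\Gamma$, and there is a $z'$ with*
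$$\|z'\|_\infty\le R,\qquad\langle b,z'\rangle\ge\langle b,z\rangle,\qquad d(z,z')\le\omega,\qquad\max_eP_e(z')\le\Gamma.$$

*Proof.* Put $\sigma=\|P(z)\|_1$. Then
$$\langle b,z\rangle=\sum_eB^0_e\ln\frac{P_e(z)}{A_e}\le\Big(\ln\frac\sigma\mu\Big)_+\le\ln\frac1\mu+\frac\sigma2.$$
So $f(z)\ge\sigma/2-\ln(1/\mu)$. Together with $f(0)\le1$, this proves the first two claims.

Sort the coordinates of $z$, and shrink every gap larger than $J=\ln(\Gamma/(\mu\omega))$ to length $J$. Let $S$ be the set above such a gap. An arc leaving $S$ would have weight above $\mu e^J\ge\Gamma$, so there is none. Thus $b(S)\le0$, and lowering $S$ does not decrease $\langle b,z\rangle$. An arc entering $S$ has weight at most $A_e\exp(-J)\le\omega A_e$ both before and after the change. All other weights are unchanged. A final translation gives $\|z'\|_\infty\le|V|J=R$. ∎

**Lemma 3.5.** *If all subroutine calls succeed, then for all $t\le T$,*
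$$G_{t\theta}(x^{(t)})\le g_t,\qquad f(x^{(t)})\le2g_0-g_t,\qquad\|x^{(t)}\|_\infty\le R+t.$$

*Proof.* The case $t=0$ follows from Lemma 3.4. Assume the claims for some $t<T$. Write $x=x^{(t)}$, $P=P(x)$, $g=g_t$, $\eta=(t+1)\theta$ and $G=G_\eta(x)\le g$. Since $g>\sqrt\omega$ and $\sqrt\omega\le1/n$, we have $6\omega\le\tau g$. Define
$$F(\Delta)=f(x+\Delta)-f(x)+\eta\,d(x,x+\Delta)=\sum_eP_e\varphi_\eta(\nabla_e\Delta)-\langle b,\Delta\rangle.$$
This function is convex, with $F(0)=0$ and $\inf F=-G$.

*The region $\Omega$ contains a good step.* Choose $z$ with $F(z-x)\le\min\{0,-G+\omega\}$. Then $f(z)\le f(x)\le2g_0$. The point $z'$ of Lemma 3.4 satisfies $F(z'-x)\le-G+3\omega$ and
$$\nabla_e(z'-x)\le\ln(\Gamma/P_e)\le Ls_e.$$
Hence $(z'-x)/L\in\Omega$. By convexity, a minimizer $\Delta^*$ of $F$ on $\Omega$ satisfies
$$F(\Delta^*)\le\min\{0,(-G+3\omega)/L\}.\tag{3.1}$$

*The model is accurate on $\Omega$.* For every real $u$,
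$$\varphi_\eta(u)-2\varphi_\eta(u/2)\ge(1-\eta)(e^{u/2}-1)^2\ge\tfrac1{13}\min\{1,u^2\}.$$
Therefore $Q_2(\Delta)\le13\,(F(\Delta)-2F(\Delta/2))\le13\,(F(\Delta)+2g)$.

Next, the hypothesis $G_{\eta-\theta}(x)\le g$ says that $\theta\,d(x,x+\Delta)\le F(\Delta)+g$. Since $\min\{1,|u|\}\le2|e^u-1|$, we get $Q_1(\Delta)\le2(F(\Delta)+g)/\theta$.

On $\Omega$, the arcs discarded in step 1 contribute less than $5\omega$ to $F$ in absolute value, and all other arcs have $\nabla_e\Delta\le1$. So by Proposition 3.1, the function $\widetilde F=h-\langle b,\cdot\rangle$ satisfies
$$|\widetilde F-F|\le\gamma Q_2+(\xi+\gamma\eta)Q_1+6\omega\le\tau(F+3g)\quad\text{on }\Omega.$$
The second inequality uses $\eta\le T\theta$ and $F+3g\ge2g$.

*Progress.* For the step $\Delta$ taken by the algorithm,
$$(1-\tau)(F(\Delta)+3g)\le\widetilde F(\Delta^*)+3g+\omega\le(1+\tau)(F(\Delta^*)+3g)+\tau g.$$
As $F(\Delta^*)\le0$, this gives $F(\Delta)\le F(\Delta^*)+8\tau g$. With (3.1) we obtain
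$$F(\Delta)\le-\frac GL+\frac g{2L}.$$
Let $y=x+\Delta$. For every $z$, the triangle inequality for $d$ gives
$$f(y)-f(z)-\eta\,d(y,z)\le F(\Delta)-F(z-x)\le F(\Delta)+G\le\Big(1-\frac1{2L}\Big)g.$$
Thus $G_\eta(y)\le g_{t+1}$. Also $f(y)-f(x)\le F(\Delta)\le g_t-g_{t+1}$. The norm bound holds by the definition of $\Omega$. ∎

### 3.2 Time complexity

*Proof of Theorem 1.1.* Lemma 3.5 gives $G_{\varepsilon/4}(x^{(T)})\le\sqrt\omega\le\varepsilon\delta/4$. Correctness now follows from Lemma 3.3.

We check that step 3 is an instance of Proposition 3.2. For a hinge on the arc $(u,v)$ with breakpoint $t_i$, set $\sigma=|t_i|+1$ and introduce a variable $p$. Then
$$(\Delta_u-\Delta_v-t_i)_+=\min\{p+\sigma-\Delta_v:\ \Delta_u-p\le t_i+\sigma,\ \Delta_v-p\le\sigma\}.$$
Add a root $o$, normalized by $\Delta_o=0$. Express the norm constraint in $\Omega$, and redundant polynomial bounds on the new variables, by arcs to and from $o$. All right-hand sides lie in $[1,n^{O(1)}]$, and the objective coefficients sum to zero. The instance has $N=\widetilde O(n)$ and $M=\widetilde O(m)$. With $x$ and the added arcs stored in QCRAM, a query to it costs $\widetilde O(1)$.

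The algorithm makes $T=\widetilde O(1)$ calls to each subroutine, and $1/\xi=\widetilde O(1/\varepsilon)$. Both complexity bounds follow. ∎

*Proof of Corollary 1.2.* Apply Theorem 1.1 with $\varepsilon'=\varepsilon/4$ and a sufficiently small inverse-polynomial $\delta$. Summing (1.1) over rows and columns gives part 2. It also gives part 3, because then $\|P\|_1\ge\mu$ [AGL+21, Lemma 6.1].

For part 1, the difference $D(B\Vert P)-D(B\Vert A)$ is the same for all $b$-flows $B$. So $A^*$ also minimizes $D(\cdot\Vert P)$, and it suffices to bound $D(B\Vert P)$ for the matrix $B$ in (1.1). Note that $\|P\|_1\le2$.

- An entry with $P_e\ge\delta/\varepsilon'$ contributes at most $(B_e-P_e)^2/P_e\le4\varepsilon'^2P_e$. These terms sum to at most $\varepsilon^2/2$.
- Any other entry has $B_e\le3\delta/\varepsilon'\le1$ and contributes at most $P_e+B_e\ln(1/P_e)=\widetilde O(n\delta/\varepsilon')$. For small $\delta$ these terms also sum to at most $\varepsilon^2/2$.

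The $\ell_1$-bound follows from the generalized Pinsker inequality [AGL+21, Lemma 2.1]. ∎

## 4 Quantum implementation of SparseModel

Replace each vertex by a *tail copy* and a *head copy*, both carrying the same value of $\Delta$. This turns $P$ into an undirected bipartite graph. Isolated vertices are ignored throughout.

Let $\lambda=\phi^2/64$, with $\phi$ from Fact 2.3, and let $\nu$ be a small inverse polynomial to be chosen later. A *piece* is a weighted subgraph $H$, with degrees $d_v$, together with a partition of the vertices into clusters $C$. We require that no edge of $H$ joins different clusters, and that
$$\mathcal E_H(y)\ge\lambda\operatorname{Var}_H(y)-\nu\quad\text{whenever }\|y\|_\infty\le1,\tag{4.1}$$
where $\operatorname{Var}_H(y)=\sum_C\min_t\sum_{v\in C}d_v(y_v-t)^2$.

### 4.1 Decomposition into pieces

The clusters of a sparsifier need not induce expanders in the original graph. We repair this by damping the offending vertices with an approximate Perron vector, as in Doob's transform.

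**Lemma 4.1.** *In time $\widetilde O(\sqrt{mn})$ one can find $O(\log n)$ pieces $H^i$ with $\sum_iH^i\le P$ entrywise and $\|P-\sum_iH^i\|_1\le\nu$. Their non-zero weights are polynomially bounded and can be evaluated in time $\widetilde O(1)$.*

*Proof.* Let $M$ be the part of $P$ not yet covered. We construct a piece $H\le M/2$ with $\|H\|_1\ge\|M\|_1/3$, described by $M$ and $O(n)$ stored numbers. Repeating this $O(\log n)$ times proves the lemma.

Put $\lambda_0=4\lambda$ and $J=\lceil C\lambda_0^{-1}\log n\rceil$ for a large constant $C$, and let $\zeta=1/(1000J)$. Compute a $\zeta$-sparsifier $W$ of $M$ and cluster it using Fact 2.3. Write $D=D_W$ and $\mathrm{vol}=\operatorname{tr}D$. Let $W^\circ$ and $M^\circ$ be the parts of $W$ and $M$ inside clusters. Applying (2.1) to each cluster gives
$$-4\zeta D\preceq W^\circ-M^\circ\preceq4\zeta D.$$
By Cauchy–Schwarz, $\|(W^\circ-M^\circ)\mathbf 1\|_1\le4\zeta\,\mathrm{vol}$.

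Estimate each $(M^\circ\mathbf 1)_v$ from above, within a factor $1+\zeta$. Let $\sigma_v$ be the larger of this estimate and $(W^\circ\mathbf 1)_v$, so $\sigma_v\le2D_{vv}$. Define
$$K=\operatorname{diag}(\sigma)-M^\circ,\qquad\Pi=I-\tfrac14D^{-1}K.$$
Then $K\mathbf 1\ge0$ and $\mathbf 1^TK\mathbf 1\le6\zeta\,\mathrm{vol}$. The matrix $\Pi$ is non-negative with row sums at most $1$. Since $K\succeq L_{W^\circ}-4\zeta D$, Cheeger's inequality gives
$$z^TKz\ge(\phi^2/2-4\zeta)\,z^TDz\ge6\lambda_0\,z^TDz\tag{4.2}$$
for all $z$ whose $D$-weighted mean vanishes on every cluster.

Starting from $a^0=\mathbf 1$, use Fact 2.1 to compute vectors with $(1-\zeta)\Pi a^j\le a^{j+1}\le\Pi a^j$ for $j<J$. Let $a=\sum_{j=0}^J\pi_ja^j$, where the $\pi_j$ are proportional to $(1-\lambda_0)^{-j}$ and sum to $1$. Then $\pi_0\mathbf 1\le a\le\mathbf 1$. The number $\pi_0$ is polynomially bounded, and $8\pi_0\mathrm{vol}\le\nu$ if $C$ is large. We need three further properties.

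1. $\Pi a\le2a$. Indeed, $\Pi a^j\le\Pi^{j+1}\mathbf 1\le\Pi^j\mathbf 1\le2a^j$.
2. $Ka\le4D(\lambda_0a+\pi_0\mathbf 1)$. Indeed, $\Pi a\ge\sum_{j<J}\pi_ja^{j+1}=(1-\lambda_0)(a-\pi_0\mathbf 1)$.
3. $\mathbf 1^TD(\mathbf 1-a)\le3J\zeta\,\mathrm{vol}$. Indeed, $\mathbf 1^TD(a^j-a^{j+1})\le\frac14(K\mathbf 1)^Ta^j+\zeta\,\mathrm{vol}\le3\zeta\,\mathrm{vol}$.

Set $H_{uv}=\frac12a_ua_vM^\circ_{uv}$. Since $a_ua_v\ge1-(1-a_u)-(1-a_v)$, property 3 gives
$$\|H\|_1\ge\tfrac12(0.95-4\zeta-12J\zeta)\,\mathrm{vol}\ge\tfrac13\|M\|_1.$$
By property 1, the degrees of $H$ satisfy $d_v\le2a_vD_{vv}(\Pi a)_v\le4D_{vv}a_v^2$.

It remains to verify (4.1). Shift $y$ on each cluster so that $z_v=a_vy_v$ has $D$-weighted mean zero there. This changes neither side of (4.1) and leaves $\|y\|_\infty\le2$. Expanding the square, and then using (4.2) and property 2, we get
$$2\mathcal E_H(y)=z^TKz-\sum_va_vy_v^2(Ka)_v\ge2\lambda_0z^TDz-16\pi_0\mathrm{vol}\ge2\lambda\sum_vd_vy_v^2-2\nu.$$
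The construction uses $\widetilde O(1)$ sparsifications and degree estimations, each at inverse-polylogarithmic accuracy. ∎

### 4.2 Correcting the degrees

Write $\|y\|_d^2=\sum_vd_vy_v^2$.

**Lemma 4.2.** *Let $H$ be one of these pieces. Let $\gamma',\xi'\in(0,1)$, with $1/\gamma'=\widetilde O(1)$ and $\xi'$ polynomially bounded. In time $\widetilde O(\sqrt{mn/\xi'})$ one can find non-negative weights $\widetilde H$ on $\widetilde O(n)$ edges of $H$, with degrees $\widetilde d\le2d$, such that*

*(i) $|y^T(\widetilde H-H)z|\le\gamma'\|y\|_d\|z\|_d$ for all $y,z$;*

*(ii) $|\widetilde d_v-d_v|\le\xi'd_v+\nu'$ for all $v$, where $\nu'=O(\sqrt{\|P\|_1\nu/\lambda})$.*

*Proof.* Let $J=\lceil C\lambda^{-1}\log n\rceil$ for a large constant $C$, and let $\zeta=\gamma'/(10J)$. Compute a $\zeta$-sparsifier $W$ of $H$, with degrees $w_v$. Compute estimates $\widehat d_v$ of $d_v$ with relative error $\xi''=\min\{\xi'/4,\zeta\}$. Let $\chi_v=1$ on tail copies and $\chi_v=-1$ on head copies. Classically compute
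$$y^0_v=\chi_v\frac{\widehat d_v-w_v}{w_v},\qquad y^{j+1}=y^j-\tfrac12D_W^{-1}L_Wy^j,\qquad p=\tfrac12\sum_{j<J}y^j.$$
For a tail $u$ and a head $v$, set $\widetilde H_{uv}=\widetilde H_{vu}=W_{uv}(1+p_u-p_v)$.

Each iteration averages coordinates, so $\|y^j\|_\infty\le3\zeta$ and $|p_u-p_v|\le3J\zeta$. This gives $\widetilde H\ge0$ and $\widetilde d\le2d$. With (2.1) it also gives (i), with constant $3\zeta+6J\zeta\le\gamma'$.

Since $L_Wp=D_W(y^0-y^J)$, the new degrees are
$$\widetilde d_v=w_v+\chi_v(L_Wp)_v=\widehat d_v-\chi_vw_vy^J_v.$$
The iteration preserves the $w$-weighted mean on each cluster $C$. By bipartiteness, $\sum_{v\in C}\chi_vw_v=\sum_{v\in C}\chi_vd_v=0$. So this mean has absolute value at most $2\xi''$. Finally, $L_W\preceq2D_W$ and (4.1) give
$$\operatorname{Var}_W(y^{j+1})\le\operatorname{Var}_W(y^j)-\tfrac12\mathcal E_W(y^j)\le(1-\lambda/4)\operatorname{Var}_W(y^j)+\nu/2.$$
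Thus $\operatorname{Var}_W(y^J)\le3\nu/\lambda$. It follows that $|\widetilde d_v-d_v|\le\xi''d_v+2\xi''w_v+\sqrt{3w_v\nu/\lambda}$, which proves (ii). ∎

### 4.3 Accuracy of the model

*Proof of Proposition 3.1.* Apply Lemmas 4.1 and 4.2. Fix $\Delta$ as in the proposition, and fix one piece $H$. On each cluster, subtract from $\Delta$ a $d$-weighted median, and call the result $\alpha$. Put
$$S_p=\sum_vd_v\min\{1,|\alpha_v|\}^p.$$
We first show that
$$S_p\le\frac2\lambda(4Q_p+\nu)\qquad(p=1,2).\tag{4.3}$$
A mean and a median differ by at most one standard deviation. So if $\|y\|_\infty\le1$ and $y$ has median zero on each cluster, then
$$\|y\|_d^2\le2\operatorname{Var}_H(y)\le\frac2\lambda(\mathcal E_H(y)+\nu).$$
For $p=2$, apply this to $\alpha$ clipped to $[-1,1]$. For $p=1$, apply it to $y_v=\operatorname{sign}(\alpha_v)\mathbf 1[|\alpha_v|>t]$ and integrate over $t\in[0,1]$. In either case an edge $e$ contributes at most $4H_e\min\{1,|\nabla_e\Delta|\}^p$ to the energy. This proves (4.3).

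Next we express $\varphi_\eta$ through convolutions. Let $\psi_i=\rho_i*\sigma_i$, where
$$\rho_1(t)=e^{2-|t-2|},\quad\sigma_1(t)=e^t(1-|t|)_+,\quad\rho_2=\mathbf 1_{[0,1]},\quad\sigma_2(t)=e^t\mathbf 1_{[0,1]}(t).$$
For $t\le1$, direct integration gives $\psi_1(t)=e^t$ and $\psi_2(t)=(e^t-1)_+$. Hence, on $(-\infty,1]$,
$$\varphi_\eta=(1-\eta)(\psi_1-\psi_1(0))+2\eta(\psi_2-\psi_2(0)).$$
Both $\psi_i$ are bounded and Lipschitz on $\mathbb R$. Translation by $t$ moves $\rho_1$ and $\sigma_1$ by a squared $L^2$-distance $O(\min\{1,t^2\})$. It moves $\rho_2$ and $\sigma_2$ by a squared $L^2$-distance $O(\min\{1,|t|\})$.

For $\psi=\rho*\sigma$ and an edge with tail $u$ and head $v$, we have the identity
$$\begin{aligned}\psi(\alpha_u-\alpha_v)-\psi(0)={}&[\psi(\alpha_u)-\psi(0)]+[\psi(-\alpha_v)-\psi(0)]\\&+\int\big(\rho(\alpha_u-t)-\rho(-t)\big)\big(\sigma(t-\alpha_v)-\sigma(t)\big)\,dt.\end{aligned}$$
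Multiply by $\widetilde H_{uv}-H_{uv}$ and sum over the edges. By (ii), the two bracketed terms contribute $O(\xi'S_1+n\nu')$. To the integral, apply (i) for each $t$ and then Cauchy–Schwarz in $t$. It contributes $O(\gamma'S_2)$ for $\psi_1$ and $O(\gamma'S_1)$ for $\psi_2$. Therefore
$$\Big|\sum_e(\widetilde H_e-H_e)\varphi_\eta(\nabla_e\Delta)\Big|=O\big(\gamma'S_2+(\xi'+\gamma'\eta)S_1+n\nu'\big).\tag{4.4}$$

Finally, interpolate $\varphi_\eta$ linearly on $[\ln\nu,1]$. As nodes, use the two endpoints, the point $0$, and the points $\pm\nu(1+\gamma')^j$, $j\ge0$, that lie in this interval. Extend the interpolant $\widehat\varphi$ by a constant to the left. It is convex and non-decreasing, so it is a constant plus a non-negative combination of $\widetilde O(1)$ hinges. Since $\varphi_\eta''(t)=O(e^t)$ away from $0$, for all $t\le1$ we have
$$|\widehat\varphi(t)-\varphi_\eta(t)|=O(\gamma'\min\{1,t^2\}+\nu).$$
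As $\widetilde d\le2d$, using $\widehat\varphi$ on $\widetilde H$ adds an error $O(\gamma'S_2+\nu\|P\|_1)$.

Let $h(\Delta)=\sum_i\sum_e\widetilde H^i_e\,\widehat\varphi(\nabla_e\Delta)$. The uncovered part of $P$ contributes $O(\nu)$. By (4.3) and (4.4), the total error is
$$O(\lambda^{-1}\log n)\cdot\big(\gamma'Q_2+(\xi'+\gamma'\eta)Q_1+n\nu'+\nu(1+\|P\|_1)\big).$$
Choose $\nu$ so that the additive terms total at most $\omega$. Then take $\gamma'/\gamma=\xi'/\xi$ to be a small enough constant times $\lambda/\log n$. ∎

## 5 Quantum implementation of DifferenceLP

Notation in this section is local. Let $\kappa=1/q$, with $q\ge2$ from Fact 2.4. Let $k=\lceil C\kappa^{-4}\log^2N\rceil=N^{o(1)}$, for a sufficiently large constant $C$. Proposition 3.2 will follow by repeating a procedure that gains a $1/k$ fraction of the optimum.

**Lemma 5.1.** *In the setting of Proposition 3.2, allow $s_e\in[1/U,U]$. Algorithm 2 below returns a vector $\Delta$ with $\|\Delta\|_\infty\le UN^2$ and*
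$$\mathbb E\langle b,\Delta\rangle\ge\operatorname{OPT}(s)/k-1/U.$$
*With high probability, $\nabla_e\Delta\le s_e$ for all $e$. The algorithm can be simulated, with high probability, in time $\sqrt{MN}\,N^{o(1)}$.*

### 5.1 The procedure

Set
$$a=\kappa/4,\qquad w_0=\frac1{UMN},\qquad\Lambda=2+\frac1a\ln\frac{3U^2}{w_0},\qquad j_{\max}=\lceil\log_2M\rceil+1.$$

**Partitions.** A *scale* is a power of two $\ell\in[1/U,2U]$. For each scale we keep $k$ ordered partitions of the vertex set, each initially consisting of one cell. Let $K=O(k\log N)$ be the total number of partitions.

**Scores.** An *item* is a pair $(e,\ell)$ with $\ell\ge s_e$. For $e=(u,v)$, let $\beta^+_{e,\ell}$ count the partitions of scale $\ell$ in which the cell of $u$ precedes that of $v$. Let $\beta^-_{e,\ell}$ count those with the opposite order. The *score* of the item is
$$Y_{e,\ell}=(1+\kappa/2)\beta^+_{e,\ell}-(1-\kappa/2)\beta^-_{e,\ell}.$$

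**Ranks and weights.** Each arc has an independent random *rank* in $\{1,\dots,j_{\max}\}$, with $\Pr[\operatorname{rk}(e)\le j]=2^{j-j_{\max}}$. Some items are *active* and carry a weight $w_{e,\ell}$. Let $\Phi$ be the sum of these weights. Initially the active items are the arcs to and from the root at the largest scale, one pair per vertex, each with weight $w_0$.

**Cuts.** The active items define arc weights
$$F_e=\sum_{\ell:\,(e,\ell)\text{ active}}w_{e,\ell}\,\frac{k-\beta^+_{e,\ell}-\beta^-_{e,\ell}}{\ell}$$
and a residual demand $\rho(S)=b(S)-F^{\rm out}(S)+F^{\rm in}(S)$. We maintain the tree $\mathcal T$ of Fact 2.4 for the undirected graph with capacities $F$. A tree edge is *overloaded* if, for the set $S$ of graph vertices on one of its sides, $\rho(S)$ exceeds $\kappa$ times the capacity of the edge. That capacity is at least $F^{\rm out}(S)+F^{\rm in}(S)$, so
$$b(S)\ge(1+\kappa)F^{\rm out}(S)-(1-\kappa)F^{\rm in}(S).\tag{5.1}$$

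> **Algorithm 2.** Set $\Delta=0$. While $\Phi<U^2$ and some tree edge is overloaded, take its set $S$ and do the following.
>
> 1. Let $\mathcal J$ be the set of partitions in which $S$ splits some cell. Define $h$ by $1/h=\sum_{\pi\in\mathcal J}1/\ell(\pi)$, where $\ell(\pi)$ is the scale of $\pi$. Add $h\mathbf 1_S$ to $\Delta$.
> 2. Choose $\pi\in\mathcal J$ with probability $h/\ell(\pi)$. Replace each cell $X$ of $\pi$ that is split by $S$ with $X\cap S$ followed by $X\setminus S$.
> 3. For each active item, multiply its weight by $1+a(1+\kappa)$ if $\beta^+$ increased, and by $1-a(1-\kappa)$ if $\beta^-$ increased. Round up to a multiple of $w_0$.
> 4. Activate, with weight $w_0$, every inactive item with $Y_{e,\ell}\ge\operatorname{rk}(e)\Lambda$.
>
> Return $\Delta$.

Every iteration splits a cell, so there are fewer than $KN$ iterations. Each has $h\le2U$, which gives the norm bound in Lemma 5.1. We will repeatedly use one observation. If $e$ crosses $S$, then a counter of $(e,\ell)$ increases with probability exactly
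$$h\,(k-\beta^+_{e,\ell}-\beta^-_{e,\ell})/\ell.\tag{5.2}$$
That counter is $\beta^+$ if $e$ leaves $S$, and $\beta^-$ if $e$ enters $S$.

### 5.2 Progress and feasibility

**Lemma 5.2.** *At all times, every item satisfies*
$$Y_{e,\ell}<(\operatorname{rk}(e)+1)\Lambda\le\kappa^2k/256.$$
*Any two vertices are separated in at most $\kappa k/64$ partitions of the largest scale.*

*Proof.* Up to and including the moment of activation, the score is below $\operatorname{rk}(e)\Lambda+2$. Our choice of $a$ gives
$$\ln(1+a(1+\kappa))\ge a(1+\kappa/2),\qquad\ln(1-a(1-\kappa))\ge-a(1-\kappa/2).$$
So if the score has changed by $y$ since activation, the weight is at least $w_0e^{ay}$. The stopping rule keeps all weights below $3U^2$, so $y\le\Lambda-2$. This proves the first inequality. The second holds because $(j_{\max}+1)\Lambda=O(\kappa^{-1}\log^2N)$.

At the largest scale, the scores of $(o,v)$ and $(v,o)$ sum to $\kappa$ times the number of partitions separating $v$ from $o$. This number is therefore at most $\kappa k/128$. A partition that separates two vertices separates one of them from $o$. ∎

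In particular, the root arcs keep positive $F$-weight, so the graph given to Fact 2.4 stays connected and has polynomially bounded capacities. Also, $\mathcal J$ is never empty, since $\rho(S)>0$ forces $S$ to separate some vertex from $o$.

**Lemma 5.3.** $\mathbb E\langle b,\Delta\rangle\ge\operatorname{OPT}(s)/k-1/U$.

*Proof.* By (5.2) and (5.1), the multiplications in one iteration change $\Phi$ in conditional expectation by
$$ah\big[(1+\kappa)F^{\rm out}(S)-(1-\kappa)F^{\rm in}(S)\big]\le ah\,b(S).$$
Activation and rounding add at most $(k+1)w_0$ per item, and at most $a/U$ in total. The final value of $\Phi$ thus satisfies $\mathbb E\Phi\le a\,\mathbb E\langle b,\Delta\rangle+a/U$. Since $a\le1/2$, it suffices to show that $\operatorname{OPT}(s)\le2k\Phi$ at termination.

The root arcs give $\operatorname{OPT}(s)\le U^2$, which settles the case $\Phi\ge U^2$. Otherwise no tree edge is overloaded. Routing $\rho$ on $\mathcal T$ then shows, for every vertex set $X$,
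$$\rho(X)\le\kappa\operatorname{mincut}_{\mathcal T}(X,V\setminus X)\le F^{\rm out}(X)+F^{\rm in}(X).$$
That is, $b(X)\le2F^{\rm out}(X)$. By Fact 2.5 there is a $b$-flow bounded by $2F$. Hence $\operatorname{OPT}(s)\le2\sum_eF_es_e\le2k\Phi$, because every item has $s_e\le\ell$. ∎

**Lemma 5.4.** *With high probability, $\nabla_e\Delta\le s_e$ for every arc $e$.*

*Proof.* Let $\beta$ be one counter, and let $\bar\beta$ be the sum of the conditional probabilities (5.2) of its increments. For each real $t$, the process $\exp(t\beta-(e^t-1)\bar\beta)$ is a supermartingale. Take $t=\pm\sqrt{(\log N)/k}$, and use $\beta\le k$ and Markov's inequality. With high probability, every counter ends with
$$|\beta-\bar\beta|=O(\sqrt{k\log N})\le\kappa^2k/512.\tag{5.3}$$

Fix $e$. Let $p^+$ and $p^-$ be the sums of $h$ over the iterations in which $e$ leaves and enters $S$, respectively. Then $\nabla_e\Delta=p^+-p^-$. Let $\ell\ge s_e$ be the smallest scale that ends with $\beta^+_{e,\ell}+\beta^-_{e,\ell}\le\kappa k/8$. It exists by Lemma 5.2. By (5.2),
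$$\bar\beta^+_{e,\ell}\ge(1-\kappa/8)\,kp^+/\ell,\qquad\bar\beta^-_{e,\ell}\le kp^-/\ell.$$
Insert these bounds and (5.3) into $Y_{e,\ell}\le\kappa^2k/256$. Since $(1+\kappa/2)(1-\kappa/8)\ge1+\kappa/4$, we obtain
$$\nabla_e\Delta+\frac\kappa4(p^++p^-)\le\frac{\kappa^2\ell}{128}.\tag{5.4}$$
If $\ell<2s_e$, this proves the claim. Otherwise $(e,\ell/2)$ is an item. The minimality of $\ell$, with (5.2) and (5.3), then gives
$$\frac{\kappa k}8<\frac{2k(p^++p^-)}\ell+\frac{\kappa^2k}{256}.$$
So $p^++p^-\ge\kappa\ell/32$, and (5.4) yields $\nabla_e\Delta\le0$. ∎

### 5.3 The number of active items

**Lemma 5.5.** *With high probability, only $\widetilde O(KN)$ items become active.*

*Proof.* Record a run as follows. For each partition, list the vertices in an order consistent with its final cells. For each consecutive pair in this list, note the iteration in which the two were separated, if any. There are at most $(N!\,(KN)^N)^K=2^H$ possible records, where $H=\Theta(KN\log N)$.

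A record determines every partition, and hence every score, at every time. It therefore determines the sets
$$Z_{\ell,j}=\{e:\ s_e\le\ell\text{ and }Y_{e,\ell}\ge j\Lambda\text{ at some time}\}.$$

Fix a record, a scale $\ell$ and a rank $j\ge2$, before the ranks are drawn. An arc of rank at most $j$ has rank exactly $j$ with probability $1/2$. So with probability at most $2^{-2H}$, the set $Z_{\ell,j}$ contains at least $2H$ arcs of rank $j$ and none of smaller rank. By a union bound, with high probability this happens for no record, scale or rank.

For the record of the actual run, Lemma 5.2 says that $Z_{\ell,j}$ contains no arc of rank below $j$. It therefore contains fewer than $2H$ arcs of rank $j$. These include all arcs of rank $j$ activated at scale $\ell$ in step 4. Finally, the expected number of arcs of rank $1$ is at most $1$, so with high probability there are at most $H$ of them. Sum over the $O(\log^2N)$ pairs $(\ell,j)$. ∎

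### 5.4 Time complexity

*Proof of Lemma 5.1.* Only the implementation remains. Say that a vertex is *touched* when it lies in the smaller half of a cell being split. Each vertex is touched at most $K\log_2N$ times. Any item whose counters change has a touched endpoint.

*Activation.* Keep the partitions and the active items in QCRAM, and access the ranks through Fact 2.2. Testing the condition in step 4 costs $\widetilde O(k)$ per arc. Whenever a vertex is touched, use Fact 2.1 to find all newly qualifying items in its incidence list. The searched lists have total length $\widetilde O(KM)$. By Lemma 5.5, the number of searches plus the number of items found is $\widetilde O(KN)$. By Cauchy–Schwarz, the total cost is $\widetilde O(kK\sqrt{MN})$.

*Weights and cuts.* For step 3, scan the active items at the touched vertices. Each active item is scanned $\widetilde O(K)$ times and changes $F$ at most $k+1$ times. Hence maintaining $\mathcal T$ costs $N^{1+o(1)}$ in total. Top trees [AHLT05] maintain the values of $\rho$ on the sides of tree edges, find an overloaded edge, and add $h$ to one side, in time $\widetilde O(1)$ per operation. See also [BCK+24, Section 5.1].

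*Splitting cells.* Store each partition as an array whose cells are intervals. Join consecutive vertices of the same cell by a *link*. For each partition, maintain a minimum spanning forest of the graph formed by $\mathcal T$, with weight $0$, and the links, with weight $1$. This takes polylogarithmic amortized time per update [HLT01].

Temporarily delete the tree edge defining $S$. A replacement edge exists exactly when some link crosses $S$, that is, when the partition belongs to $\mathcal J$. For the chosen partition, keep deleting the replacement edge until all crossing links are listed, and then restore the deleted edges.

A split cell has at most twice as many crossing links as touched vertices. The positions of these links and one membership test identify its two halves. Move the smaller half to the correct end of the interval by swaps, and give it a new cell label. The work is $\widetilde O(1)$ per touched vertex, plus $\widetilde O(K)$ per iteration and per change of $\mathcal T$.

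All classical work is therefore $N^{1+o(1)}\le\sqrt{MN}\,N^{o(1)}$. ∎

*Proof of Proposition 3.2.* Choose a sufficiently large polynomial $U'$, and start with $z=0$. Repeat the following $I=O(k\log N)$ times, with fresh randomness. Apply Lemma 5.1 with parameter $U'$ to
$$s'_e=\max\{s_e-\nabla_ez,\ 1/U'\},$$
and add the result to $z$.

In the analysis, replace any output that violates $s'$ by zero. This happens with arbitrarily small inverse-polynomial probability, so it changes the expected gain by at most $1/U'$. After $i$ rounds, $\nabla_ez\le s_e+i/U'$ for all $e$. In particular $|z_v-z_o|\le U+1$, so $s'_e\le U'$ as the lemma requires.

Let $g=\operatorname{OPT}(s)-\langle b,z\rangle$. An optimal solution minus $z$ is feasible for $s'$, so $\operatorname{OPT}(s')\ge g$. Thus the next value of $g$ has conditional expectation at most $(1-1/k)g+2/U'$. After $I$ rounds, $\mathbb Eg=O(k/U')$.

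Return $z/(1+I/U')$. This point is feasible because $s_e\ge1$. Its gap is non-negative and has expectation $O(IU^2/U')$. By Markov's inequality, the gap is at most $1/U$ with high probability.

For the query bound, take $\kappa=1/2$ and dispense with $\mathcal T$. In each iteration, maximize $\rho(S)-\kappa(F^{\rm out}(S)+F^{\rm in}(S))$ by an exact minimum-cut computation on the active arcs. A positive maximum gives (5.1). Otherwise we stop, and the termination argument of Lemma 5.3 applies. Now $k$, $K$ and $I$ are polylogarithmic, so the algorithm makes $\widetilde O(\sqrt{MN})$ queries. ∎

## 6 A quantum query lower bound

We finish by checking that the cost of Theorem 1.1 is almost optimal. The argument is a reduction from counting, in the style of [GN22].

**Proposition 6.1.** *Let $2\le s\le n$ and $n^{-O(1)}\le\varepsilon\le1/40$. Achieving Corollary 1.2(2) on matrices with $m=\Theta(ns)$ potentially non-zero entries requires $\Omega(\min\{m,\sqrt{mn/\varepsilon}\})$ quantum queries.*

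*Proof.* Let $k=\lfloor\min\{s/2,1/(40\varepsilon)\}\rfloor$. Take $A=Z/n^2$, where $Z$ is a $0/1$ matrix whose last row is all ones. Every other row has $k$ or $k+1$ ones, all in the first $s$ columns. The position lists do not depend on $Z$.

Let $c_j=1/n$, let $r_i=\varepsilon/n^2$ for $i<n$, and give the remaining mass to $r_n$. The instance is asymptotically scalable, because the last row can supply whatever each column still needs.

Suppose that all marginals of $P$ have relative error at most $\varepsilon$. The first $n-1$ rows carry mass at most $2\varepsilon/n$, so $nP_{nj}\in[1-3\varepsilon,1+3\varepsilon]$ for every $j$. Row $i$ of $P$ sums to $e^{x_i-x_n}\sum_jZ_{ij}P_{nj}$. Hence $nr_ie^{x_n-x_i}$ equals the number of ones in row $i$ up to a factor $1\pm5\varepsilon$. Since $5\varepsilon(k+1)\le1/4$, the output determines all these numbers.

Consider the inputs with exactly $\lfloor n/2\rfloor$ rows of weight $k+1$, and the inputs with one more such row. Relate two inputs if they differ in a single entry. Each input of the first kind has $\Omega(ns)$ neighbors, and each input of the second kind has $\Omega(nk)$. A given entry distinguishes an input from at most one neighbor. The adversary bound [Amb02], in the form of [AGL+21, Lemma 7.2], gives $\Omega(n\sqrt{sk})$ queries, as claimed. ∎
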